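# Multiagent Learning Beyond Self-Play: Nash Convergence Against No-Regret Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence to Nash equilibrium in general-sum games is usually proved by prescribing the algorithm of every player. We show that in two-player games it is enough to prescribe one. For any sublinear regret bound, we construct a rational learner that converges against every opponent meeting that bound, in almost every discounted stochastic game. The learner knows neither the opponent's rewards nor its algorithm, and it observes only sampled play. Its own policy and the opponent's empirical policy converge almost surely to a stationary Nash equilibrium. The error is of the order of the square root of the permitted average regret. The main technique is a matrix-valued learning rate that is itself adjusted by online learning. We also prove three limits. The rate is optimal, no rational learner converges against all rational opponents, and no learner with our guarantee can itself be no-regret.

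*Key words:* Multiagent learning, stochastic games, regret, Nash equilibrium

## 1 Introduction

An agent seldom gets to choose how the agents around it learn. Bowling and Veloso [1] proposed two requirements for such an agent. It should be *rational*, learning a best response when the others settle down. It should also be *convergent* against a class of other learners, which they hoped would contain most useful algorithms.

They treated self-play as a step toward this goal and proved one result beyond it. In two-player, two-action games, gradient ascent with their WoLF learning rate converges against ordinary gradient ascent. Learning outside self-play is the first open direction in their conclusion.

A natural candidate for the class of useful algorithms is the class of no-regret learners. It is defined by performance alone, so its members may react to a given history in very different ways. Two such learners are only guaranteed to approach the set of coarse correlated equilibria, and in general-sum games they can cycle forever.

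In this article we show that one player can make the play converge to a Nash equilibrium regardless of which of these learners it meets, provided some sublinear bound on regret is fixed in advance. A single choice of bound covers every opponent with regret $O(T^\beta)$ for any $\beta<1$. The result holds in almost every two-player general-sum stochastic game and needs no knowledge of the opponent's rewards.

Our algorithm, *Shepherd*, makes small corrections to its policy so that the opponent cannot move its action frequencies away from equilibrium without incurring regret. The appropriate corrections depend on the opponent's rewards. A variable learning rate achieves their effect without having to identify those rewards.

Section 2 gives the framework and reviews earlier algorithms. Section 3 describes Shepherd, and Section 4 proves that it is rational and convergent. Section 5 shows that the result cannot be strengthened in three natural directions.

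## 2 Stochastic Games and Learning

### 2.1 Framework

A two-player stochastic game has finite state and action sets, a transition function $P$, rewards $R_1,R_2$, and a discount factor $\gamma\in[0,1)$. Player 1 is the *learner* and player 2 is the *opponent*. Their stationary policies are arrays $x(s,a)$ and $y(s,b)$. We use the Euclidean norm and inner product on arrays. A matrix game has one state and $\gamma=0$.

Let $V_i^{x,y}(s)$ be the discounted value to player $i$. The opponent's *advantage* is

$$D_2^{x,y}(s,b)=\sum_a x(s,a)\Big(R_2(s,a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)V_2^{x,y}(s')\Big)-V_2^{x,y}(s),$$

and $D_1^{x,y}(s,a)$ is defined symmetrically. A policy is a *best response* if it is optimal from every state. Equivalently, it uses only optimal actions of the induced MDP. An *equilibrium* is a pair of mutual best responses, and one always exists [2].

Play proceeds in rounds. In round $t$ the learner selects $x_t$. The opponent then selects $y_t$, and may use the whole history, $x_t$, and private randomness. One episode is played from a start distribution $\mu$ with full support, ending after each joint action with probability $1-\gamma$.

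The learner knows $P$, $\gamma$ and $R_1$. From each episode it records only the last state $s_t$ and the opponent's action $b_t$ there. This pair has distribution $d^{x_t,y_t}(s)\,y_t(s,b)$, where $d^{x,y}$ is the normalized discounted state distribution. Note that $d^{x,y}(s)\ge(1-\gamma)\mu(s)$. We write $\mathbb E_t$ for expectation over this pair.

Let $n_T(s,b)$ and $n_T(s)$ count the records in the first $T$ rounds. The opponent's *empirical policy* is $\bar y_T(s,b)=n_T(s,b)/n_T(s)$, taken to be uniform when $n_T(s)=0$.

The opponent's normalized payoff is $u(x,y)=(1-\gamma)\,\mu\cdot V_2^{x,y}$. We will use the performance difference identity [3],

$$u(x,y')-u(x,y)=\sum_{s,b}d^{x,y'}(s)\,y'(s,b)\,D_2^{x,y}(s,b). \tag{1}$$

The functions $u$, $d$ and $D_i$ are smooth on the compact space of policy pairs.

### 2.2 Properties

There are two common notions of regret in a stochastic game. We let the opponent satisfy either one.

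**Definition 1** *The opponent's regret $\mathrm{Reg}_T$ is the smaller of*

$$\max_{y\text{ deterministic}}\ \sum_{t\le T}\big(u(x_t,y)-u(x_t,y_t)\big)\qquad\text{and}\qquad \max_{s,b}\ \sum_{t\le T}D_2^{x_t,y_t}(s,b).$$

In a matrix game both expressions equal the usual external regret.

A *regret bound* is a positive function $\omega$ such that

- $w(t)=\omega(t)/t$ is nonincreasing and tends to zero,
- $\omega(t)/\sqrt t$ is nondecreasing, and
- $\sqrt{t\log t}=O(\omega(t))$.

Every sublinear function $f$ is dominated by such a bound. To see this, put $w_0(t)=\sup_{k\ge t}\max\{f(k)/k,k^{-1/3}\}$ and $w(t)=\max_{k\le t}w_0(k)\sqrt{k/t}$.

We fix $\omega$ and say that a run has *low regret* if $\sup_T\mathrm{Reg}_T/\omega(T)<\infty$. The supremum is not known to the learner and may depend on the run.

For example, take $\omega(t)=t/\log(t+8)$. In matrix games this covers exponential weights, regret matching, bandit algorithms with high-probability polynomial regret bounds [4], gradient ascent with step size $1/\sqrt t$ [5], and GIGA-WoLF [6]. In stochastic games it covers a full-information algorithm of this kind run over the deterministic policies, or run separately at each state on the current advantages.

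The two properties of [1] now take the following form. Both are required to hold almost surely.

**Property 1** *(Rationality) If $\bar y_t$ converges to $y$, then $x_t$ is a best response to $y$ for all large $t$.*

**Property 2** *(Convergence) If the run has low regret, then $(x_t,\bar y_t)$ converges to an equilibrium.*

Convergence of $y_t$ almost surely implies convergence of $\bar y_t$ to the same limit. Property 1 therefore covers the opponents considered in [1]. When there are several best responses, it does not require the learner to settle on one.

Property 2 concerns the learner's actual policy. For the opponent only frequencies can be required to converge, since an opponent who plays a deterministic best response in every round has no regret.

### 2.3 Generic Games

Some games must be excluded. If $R_2$ is constant, for example, then every behavior has low regret.

Let $I=(I_s)$ be a family of nonempty sets of learner actions. Write $E_I$ for the space of arrays supported on $I$ whose rows sum to zero, and $\Pi_I$ for the orthogonal projection onto it. Define $E_J$ and $\Pi_J$ in the same way for the opponent, and set

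$$h_1(x,y)=\Pi_ID_1^{x,y},\qquad h_2(x,y)=\Pi_JD_2^{x,y}.$$

If $y$ has support $J$, then $h_2(x,y)=0$ says that every action in $J$ has advantage zero.

**Definition 2** *An equilibrium with supports $I,J$ is* regular *if every unused action has negative advantage and the derivatives $\partial_xh_2:E_I\to E_J$ and $\partial_yh_1:E_J\to E_I$ are invertible. A game is* generic *if it has a regular equilibrium and every deterministic policy of either player has a unique best response.*

The map between two zero spaces counts as invertible, so strict equilibria are regular. The next fact is essentially known [7, 8]. We include a proof for this form of the definition.

**Lemma 1** *For any $P$ and $\gamma$, the game is generic for Lebesgue-almost every $(R_1,R_2)$.*

**Proof.** Fix $I,J$ and consider policy pairs with exactly these supports. For a fixed pair, the map from rewards to joint-action values is a linear bijection. Hence $(h_1,h_2)$ is a surjective linear function of the rewards. It remains surjective if we append the advantage of one unused action.

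By the parametric transversality theorem [9], for almost all rewards zero is a regular value of each of these finitely many maps, viewed as functions of $(x,y)$. The appended maps have a target of larger dimension than their domain, so they have no zeros. Thus at every zero of $(h_1,h_2)$ the derivative is invertible and no unused action has advantage zero.

At such a zero, a player's values do not change when it changes its own policy within its support. So $\partial_xh_1=0$ and $\partial_yh_2=0$, and the other two blocks of the derivative must be invertible. Every equilibrium is therefore regular.

Finally, a deterministic policy and a deterministic best response to it form a zero for singleton supports. No unused action ties there, so the best response is unique. □

### 2.4 Previous Algorithms

**Prescribing every player.** AWESOME [10] best-responds to stationary opponents and converges in self-play in known matrix games. Regret testing [11, 12] approaches equilibrium without knowledge of the other players' payoffs, provided they all follow the procedure. Recent constructions of paths and dynamics leading to equilibrium [13, 14] also specify the moves of all players.

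**Different algorithms in special games.** Convergence against gradient ascent is known for two-action games [1, 6]. In zero-sum matrix games, an informed player can lead several families of no-regret learners to a minimax equilibrium [15]. This is the closest earlier result. Certain pairs of different dynamics also converge in zero-sum stochastic games [16].

**Steering.** A player who knows the opponent's payoffs can, under a mild condition, earn nearly its Stackelberg value against a no-regret learner [17]. With unknown payoffs, the no-regret assumption alone is not enough for that goal [18]. An outside mediator can steer no-regret learners to an equilibrium by making payments [19].

To our knowledge, no earlier algorithm has Property 2 even in general-sum matrix games.

## 3 The Shepherd Algorithm

### 3.1 A Fixed Learning Rate

We begin with a case that motivates the algorithm. Consider a known matrix game with a completely mixed regular equilibrium $(x^*,y^*)$, and let $M=\partial_xh_2$. Against $x^*+z$, an opponent who plays $y$ instead of $y^*$ gains $Mz\cdot(y-y^*)$.

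Let $\eta_t$ be the average of $y_k-y^*$ over $k\le t$. Suppose that, for a small $\kappa>0$, the learner plays

$$x_t=x^*-\kappa M^{-1}\eta_{t-1}.$$

This makes overused actions slightly less attractive. The opponent's gains telescope to at most $-\kappa T|\eta_T|^2/2+O(\log T)$. Low regret therefore forces $\eta_T\to0$, and then $x_t\to x^*$.

The matrix $-\kappa M^{-1}$ acts as a learning rate, converting an observed error into a change of policy. A fixed approximation to it does not support this argument. If the approximation is wrong by $\epsilon$, the opponent may gain an amount of order $\epsilon|\eta|$ per round by making $\eta$ circle the origin. The penalty is only of order $|\eta|^2$.

### 3.2 A Variable Learning Rate

We let the matrix vary. After each round, the estimate $\hat M$ moves toward the matrices under which the opponent would have gained most from the last correction. This is online gradient ascent [5], used as in [20] to obtain one inequality for every member of a convex set. We do not need $\hat M$ to converge to $M$.

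The unknown $x^*$ is estimated by the average of the learner's own past policies. If that average strayed from $x^*$, some fixed policy of the opponent would show a large regret.

Both adjustments need a rough starting point. For an opponent policy $y$, let $I(y)$ be the family of the learner's optimal actions against it. Call $y$ a *candidate* if it is isolated among the policies with the same support and the same $I(y)$. There are countably many candidates, and they do not depend on $R_2$.

A *hypothesis* is a tuple $(y^\circ,x^\circ,M^\circ,\kappa)$, where

- $y^\circ$ is a candidate, with support $J$ and with $I=I(y^\circ)$,
- $x^\circ$ is a policy with support $I$ and rational entries,
- $M^\circ:E_I\to E_J$ is invertible, with rational entries in fixed bases, and
- $\kappa\in(0,1)$ is a rational number.

Let $\mathcal M$ be the closed Frobenius ball around $M^\circ$ whose radius is half the least singular value of $M^\circ$. In dimension zero it is a single point. Its members have uniformly bounded inverses.

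Define the *signal* $g(s,b)\in E_J$ as follows. If $b\in J_s$, its row $s$ is $e_b-y^\circ(s,\cdot)$, where $e_b$ is the unit vector of $b$, and its other rows are zero. If $b\notin J_s$, it is zero. Thus $|g|^2\le2$.

A *trial* of the hypothesis is shown in Table 1. It has its own clock $\tau$, which starts at a large value so that earlier play carries little weight.

> (1) Let $t_0$ be the number of rounds played so far, and $N=t_0^2$. Initialize
> $$\hat x=\bar x_N=x^\circ,\qquad \hat M=M^\circ,\qquad G_N=0,\qquad F_N=0.$$
> Write $\eta_\tau=G_\tau/\tau$ and $v(\tau)=\kappa^3w(\tau)/w(N)$.
>
> (2) For $\tau=N+1,N+2,\dots$:
>
> (a) Set $z_\tau=-\kappa\hat M^{-1}\eta_{\tau-1}$. If $\hat x+z_\tau$ is not a policy, stop. Otherwise play it for one round.
>
> (b) Observe $(s,b)$, put $g_\tau=g(s,b)$, and set
> $$G_\tau=G_{\tau-1}+g_\tau,\qquad F_\tau=F_{\tau-1}+\mathbf 1[b\notin J_s],\qquad \bar x_\tau=\bar x_{\tau-1}+\frac{\hat x+z_\tau-\bar x_{\tau-1}}{\tau}.$$
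>
> (c) Replace $\hat M$ by the projection of $\hat M+g_\tau z_\tau^{\top}/\sqrt\tau$ onto $\mathcal M$.
>
> (d) If $\tau/N$ is a power of two, set $\hat x=\bar x_\tau$.
>
> (e) Stop unless $F_\tau/\tau+\kappa|\eta_\tau|^2\le v(\tau)$ and $|\bar x_\tau-\bar x_\sigma|\le2v(\sigma)$ for all $N\le\sigma<\tau$.

*Table 1. A trial of the hypothesis $(y^\circ,x^\circ,M^\circ,\kappa)$.*

### 3.3 Choosing Among Hypotheses

Fix a list in which every hypothesis appears infinitely often. If there are no hypotheses, trials are skipped. Trying controllers in turn until one passes a test is a device from adaptive control [21, 22].

To remain rational, Shepherd starts a trial only after seeing a large change in the opponent's empirical policy. The complete algorithm is shown in Table 2.

> (1) Play arbitrarily for two rounds.
>
> (2) Repeat:
>
> (a) *Rest.* Let $t$ be the number of rounds played so far. Select a deterministic best response to $\bar y_t$ and play it through round $t^2$.
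>
> (b) If $\|\bar y_{t^2}-\bar y_t\|_\infty>1/2$, run a trial of the next hypothesis on the list.

*Table 2. The Shepherd algorithm.*

## 4 Theoretical Analysis

Our main result is the following.

**Theorem 1** *Fix any regret bound $\omega$. Shepherd is rational in every two-player stochastic game. In every generic game and against every opponent, the following holds almost surely. If the run has low regret, then there is an equilibrium $(x_\infty,y_\infty)$ such that*

$$|x_t-x_\infty|+|\bar y_t-y_\infty|=O\Big(\sqrt{\omega(t)/t}\Big).$$

The equilibrium and the implied constant may depend on the run.

We first derive consequences of low regret that hold for any learner. We then show that one hypothesis survives whenever it is tried late enough. Finally we examine the two ways in which a run with finitely many trials can continue.

The letters $c,C$ denote positive deterministic constants, and $\Gamma$ denotes a finite constant that may depend on the run. Their values may change from line to line, but they never depend on a time index.

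If $\varphi_t(s,b)$ are uniformly bounded functions fixed before episode $t$, then Azuma's inequality and the Borel–Cantelli lemma give, almost surely,

$$\Big|\sum_{t\le T}\big(\varphi_t(s_t,b_t)-\mathbb E_t\varphi_t\big)\Big|\le\Gamma\omega(T)\quad\text{for all }T. \tag{2}$$

We use (2) for finitely many sequences and discard the null set on which it fails. In particular, $\liminf_T n_T(s)/T>0$ for every state.

### 4.1 Consequences of Low Regret

The first lemma lets us treat the two notions of regret together.

**Lemma 2** *For every policy $x$, every deterministic $y$, and $0\le t_0<T$,*

$$\sum_{t=t_0+1}^T\big(u(x_t,y)-u(x_t,y_t)\big)\le \mathrm{Reg}_T+Ct_0+C\sum_{t=t_0+1}^T|x_t-x|\max_s\big|D_2^{x_t,y_t}(s,y(s))\big|.$$

**Proof.** Removing the first $t_0$ rounds changes any sum in Definition 1 by at most $Ct_0$. This proves the bound for the first notion of regret.

For the second, (1) writes the summand on the left as $\sum_sd^{x_t,y}(s)D_2^{x_t,y_t}(s,y(s))$. Replacing $d^{x_t,y}$ by the fixed probability vector $d^{x,y}$ costs at most the last term. What remains is an average of sums of the second kind. □

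For a learner policy $x$, choose a best response $y$ and put $\Delta^x=-D_2^{x,y}$. This array is nonnegative and vanishes exactly on the opponent's optimal actions.

**Lemma 3** *On a run with low regret, for all $x$ and $T$,*

$$\sum_{s,b}n_T(s,b)\,\Delta^x(s,b)\le\Gamma\omega(T)+C\sum_{t\le T}|x_t-x|.$$

**Proof.** Let $y$ be a deterministic best response to $x$. By (1),

$$u(x,y)-u(x,y_t)=\sum_{s,b}d^{x,y_t}(s)\,y_t(s,b)\,\Delta^x(s,b).$$

Since $u$ and $d$ are Lipschitz,

$$\mathbb E_t\Delta^x\le u(x_t,y)-u(x_t,y_t)+C|x_t-x|.$$

Sum over $t$ and use Lemma 2 with $t_0=0$. Applying (2) to the indicators of the pairs $(s,b)$ replaces the expectations by counts, uniformly in $x$. □

Now fix a regular equilibrium $(x^*,y^*)$ with supports $I,J$. Let $M=\partial_xh_2(x^*,y^*)$, and define the signal $g$ using $y^\circ=y^*$.

**Lemma 4** *There is an $r>0$ such that the following holds on a run with low regret. Suppose that $\xi_t=x_t-x^*$ lies in $E_I$ and $|\xi_t|\le r$ for $t_0<t\le T$. Let $F$ count the rounds in this window with $b_t\notin J_{s_t}$. Then, with all sums taken over the window,*

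$$c\Big(\Big|\sum\xi_t\Big|+F\Big)\le\sum M\xi_t\cdot g(s_t,b_t)+C\sum|\xi_t|^2+Ct_0+\Gamma\omega(T).$$

**Proof.** Take $r$ small enough that $x=x^*+\xi$ is a policy whenever $\xi\in E_I$ and $|\xi|\le r$. Each row of $D_2^{x,y^*}$ has mean zero under $y^*$. So for $b\in J_s$,

$$D_2^{x,y^*}(s,b)=h_2(x,y^*)\cdot g(s,b)=M\xi\cdot g(s,b)+O(|\xi|^2). \tag{3}$$

By regularity, for small $r$ there is a $c_0>0$ with $D_2^{x,y^*}(s,b)\le-2c_0$ whenever $b\notin J_s$. Let $q_t=\mathbb E_t\mathbf 1[b\notin J_s]$. Then (1) gives

$$u(x_t,y_t)-u(x_t,y^*)\le\mathbb E_t[M\xi_t\cdot g]-2c_0q_t+C|\xi_t|^2. \tag{4}$$

Next let $y$ be deterministic with $y(s)\in J_s$ for all $s$. By (1) and (3),

$$u(x_t,y)-u(x_t,y^*)\ge\ell_y(\xi_t)-C|\xi_t|^2,\qquad \ell_y(\xi)=\sum_sd^{x^*,y}(s)\,M\xi\cdot g(s,y(s)). \tag{5}$$

If $\xi\ne0$, then some row of $M\xi$ is nonconstant on $J_s$. Choose each $y(s)$ to maximize row $s$ of $M\xi$ over $J_s$. Every term of $\ell_y(\xi)$ is then nonnegative, and at least one is positive. By homogeneity and compactness,

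$$\max_y\ell_y(\xi)\ge c|\xi|\quad\text{for all }\xi\in E_I. \tag{6}$$

We also need to bound the last term of Lemma 2. For $b\in J_s$ we have $D_2^{x^*,y'}(s,b)=0$ whenever $y'$ is supported in $J$. Since $d$ is bounded below, $y_t$ is within $Cq_t$ of such a $y'$. Hence

$$|\xi_t|\,\big|D_2^{x_t,y_t}(s,b)\big|\le C|\xi_t|\big(|\xi_t|+q_t\big).$$

After shrinking $r$, that last term, with $x=x^*$, is at most $\sum(C|\xi_t|^2+c_0q_t)$.

Subtract (4) from (5), sum over the window, and apply Lemma 2. This yields

$$\ell_y\Big(\sum\xi_t\Big)+c_0\sum q_t\le\sum\mathbb E_t[M\xi_t\cdot g]+C\sum|\xi_t|^2+Ct_0+\mathrm{Reg}_T.$$

Maximize over $y$ using (6). Finally apply (2) to $\mathbf 1[b\notin J_s]$ and to $M\Pi_I(x_t-x^*)\cdot g(s,b)$. Both are defined in every round, so the resulting $\Gamma$ does not depend on the window. □

### 4.2 A Hypothesis That Survives

The next lemma is where the variable learning rate is used. It recovers the penalty of Section 3.1 for every matrix in $\mathcal M$ at once, whatever the opponent does.

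**Lemma 5** *In any trial, for every $M'\in\mathcal M$ and every clock value $\tau$ that is played,*

$$\sum_{\sigma=N+1}^{\tau}M'z_\sigma\cdot g_\sigma\le-\frac\kappa2\,\tau|\eta_\tau|^2+C\sqrt\tau,$$

*where $C$ depends only on $M^\circ$.*

**Proof.** Let $\hat M_\sigma$ be the matrix used at clock $\sigma$, and let $\rho_\sigma=\|\hat M_\sigma-M'\|_F^2$. Projection does not increase the distance to $M'$, so step (c) gives

$$(M'-\hat M_\sigma)z_\sigma\cdot g_\sigma\le\frac{\sqrt\sigma}{2}(\rho_\sigma-\rho_{\sigma+1})+\frac{|g_\sigma|^2|z_\sigma|^2}{2\sqrt\sigma}.$$

The quantities $\rho_\sigma$, $g_\sigma$ and $z_\sigma$ are bounded. Summation by parts shows that the right sides add up to at most $C\sqrt\tau$.

By step (a), $\hat M_\sigma z_\sigma=-\kappa\eta_{\sigma-1}$. Also,

$$\frac{|G_\sigma|^2}{2\sigma}-\frac{|G_{\sigma-1}|^2}{2(\sigma-1)}\le\frac{|G_\sigma|^2-|G_{\sigma-1}|^2}{2(\sigma-1)}\le\eta_{\sigma-1}\cdot g_\sigma+\frac1{\sigma-1}.$$

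Summing gives $\sum\eta_{\sigma-1}\cdot g_\sigma\ge\tau|\eta_\tau|^2/2-\log\tau$. The two bounds together prove the lemma. □

**Lemma 6** *In a generic game there is a hypothesis such that, on a run with low regret, any trial of it that starts late enough never stops.*

**Proof.** We first check that $y^*$ is a candidate. Regularity gives $I(y^*)=I$. If $y$ has support $J$ and $I(y)=I$, then $x^*$ is a best response to $y$, so $h_1(x^*,y)=0$. Since $\partial_yh_1$ is invertible, $y^*$ is the only such $y$ near $y^*$.

Take $y^\circ=y^*$, and choose $M^\circ$ close enough to $M$ that $M\in\mathcal M$. The constants below may depend on $M^\circ$, but not on $\kappa$ or $x^\circ$. We will choose $\kappa$ small, and then choose $x^\circ$ with $|x^\circ-x^*|\le\kappa^3/3$.

The function $v$ is nonincreasing, $v(N)=\kappa^3$, and $v(\tau)\sqrt\tau$ is nondecreasing. Writing $\tau_m=2^mN$ for $m\ge0$, we get

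$$\sum_{\sigma=N+1}^\tau v(\sigma)\le2\tau v(\tau),\qquad\sum_{\tau_m\le\tau}\tau_mv(\tau_m)\le4\tau v(\tau),\qquad N\kappa^3\le\tau v(\tau). \tag{7}$$

We prove by induction that the trial reaches every $\tau\ge N$, with

$$|\bar x_\tau-x^*|+F_\tau/\tau+\kappa|\eta_\tau|^2\le v(\tau). \tag{8}$$

This holds at $\tau=N$. Suppose that it holds at all clock values below some $\tau>N$. Then all the tests in step (e) so far have been passed.

*The policies stay near $x^*$.* For $N<\sigma\le\tau$, the policy proposed at clock $\sigma$ is $x^*+\xi_\sigma$, where

$$\xi_\sigma=(\bar x_{\tau_m}-x^*)+z_\sigma\in E_I,\qquad\tau_m<\sigma\le2\tau_m.$$

By (8), we have $|\bar x_{\tau_m}-x^*|\le v(\tau_m)\le2v(\sigma)$ and $|z_\sigma|^2\le C\kappa^2|\eta_{\sigma-1}|^2\le C\kappa v(\sigma)$. Therefore

$$|\xi_\sigma|^2\le C\kappa v(\sigma)\le C\kappa^4.$$

For small $\kappa$ this is at most $r^2$. So the round at clock $\tau$ is played, and Lemma 4 applies to the trial so far. By (7),

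$$\sum_{\sigma=N+1}^\tau|\xi_\sigma|^2\le C\kappa\,\tau v(\tau). \tag{9}$$

*The error in $\hat x$ gives the opponent little.* By (8), $|G_\sigma|\le\kappa\sigma$ for $\sigma<\tau$, and hence $|G_\tau|\le\kappa\tau+2$. The estimate $\hat x$ is constant between doubling times, so its contribution to $\sum M\xi_\sigma\cdot g_\sigma$ is

$$\sum_{\tau_m<\t au}M(\bar x_{\tau_m}-x^*)\cdot\big(G_{\min\{2\tau_m,\tau\}}-G_{\tau_m}\big).$$

By (8) and (7), this is at most

$$C\kappa\sum_{\tau_m<\tau}\tau_mv(\tau_m)+C\le C\kappa\,\tau v(\tau)+C. \tag{10}$$

*Closing the induction.* The current round is $T=t_0+\tau-N\le\tau$, and $t_0\le\sqrt\tau\le C\omega(\tau)$. Substitute (9), (10) and Lemma 5 with $M'=M$ into Lemma 4. Dividing by $\tau$ gives

$$\frac1\tau\Big|\sum\xi_\sigma\Big|+\frac{F_\tau}\tau+\kappa|\eta_\tau|^2\le C_1\kappa v(\tau)+\Gamma_1w(\tau),$$

where $C_1$ is deterministic and $\Gamma_1$ does not depend on when the trial began.

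Now $\tau(\bar x_\tau-x^*)=N(x^\circ-x^*)+\sum\xi_\sigma$. By (7), the first term has norm at most $\tau v(\tau)/3$. The left side of (8) is therefore at most

$$\Big(\frac13+C_1\kappa+\frac{\Gamma_1w(N)}{\kappa^3}\Big)v(\tau).$$

Choose $\kappa\le1/(3C_1)$. Since $w(N)\to0$, the last fraction is at most $1/3$ for every sufficiently late trial. This proves (8), and so the trial never stops. □

### 4.3 The Final Phase

A trial might survive even though its hypothesis is wrong about $M$. The tests ensure that this does no harm.

**Lemma 7** *Suppose that a trial never stops. Then every policy played in it is a best response to $y^\circ$, and for some policy $x_\infty$,*

$$|x_t-x_\infty|+|\bar y_t-y^\circ|=O\big(\sqrt{w(t)}\big).$$

*If the run has low regret, then $(x_\infty,y^\circ)$ is an equilibrium.*

**Proof.** Every policy played lies in $x^\circ+E_I$, so it uses only actions in $I(y^\circ)$. This proves the first claim.

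The clock $\tau$ exceeds the round number $t$ by a constant. By step (e), $\bar x_\tau$ has a limit $x_\infty$, with $|\bar x_\sigma-x_\infty|\le2v(\sigma)$. Hence $|\hat x-x_\infty|=O(w(t))$. The same step gives $|\eta_\tau|=O(\sqrt{w(t)})$, which bounds $z_\tau$ and proves the estimate for $x_t$.

The vector $n_t(s)\big(\bar y_t(s,\cdot)-y^\circ(s,\cdot)\big)$ differs from row $s$ of $G_\tau$ by at most $2(F_\tau+t_0)$. Since $n_t(s)$ grows linearly, step (e) also proves the estimate for $\bar y_t$.

If the run has low regret, the right side of Lemma 3 at $x=x_\infty$ is $o(T)$. So $y^\circ$ puts no probability on an action with $\Delta^{x_\infty}>0$, and it is a best response to $x_\infty$. The limit $x_\infty$ is a best response to $y^\circ$ by the first claim. □

**Lemma 8** *Suppose that the game is generic, the run has low regret, and after some time Shepherd only rests. Then there is a deterministic equilibrium $(x_\infty,y_\infty)$ with $x_t=x_\infty$ for all large $t$ and $|\bar y_t-y_\infty|=O(w(t))$.*

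**Proof.** Let $x^k$ be the policy of the $k$th rest and $T_k$ its last round. Let $y^k$ be the unique best response to $x^k$, which is deterministic. We have $\sum_{t\le T_k}|x_t-x^k|\le C\sqrt{T_k}$. There are finitely many deterministic policies, so the positive entries of $\Delta^{x^k}$ are bounded away from zero. Lemma 3 now shows that $\bar y_{T_k}-y^k\to0$.

Distinct deterministic policies differ by one in some entry. No further trial is started, so $y^k$ is eventually equal to a fixed $y_\infty$.

Each $x^{k+1}$ is a deterministic best response to $\bar y_{T_k}$ for large $k$, and $\bar y_{T_k}\to y_\infty$. By continuity and finiteness, $x^k$ is eventually the unique best response $x_\infty$ to $y_\infty$. The pair is thus an equilibrium. Lemma 3 at $x=x_\infty$ gives the rate. □

**Proof of Theorem 1.** Suppose that the game is generic and the run has low regret. If there were infinitely many trials, the hypothesis of Lemma 6 would be tried arbitrarily late, and one of those trials would never stop. So there are only finitely many trials, and either Lemma 7 or Lemma 8 applies.

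For rationality, take any game and suppose that $\bar y_t\to y$. The condition in step (2b) of Table 2 then holds only finitely often. If a trial never stops, Lemma 7 shows that $y=y^\circ$ and that the learner best-responds throughout that trial. Otherwise the learner eventually plays only deterministic best responses to policies tending to $y$. By continuity and finiteness, these are eventually best responses to $y$. □

### 4.4 Discussion

**Requirements.** The convergence theorem for WoLF in [1] assumes that the learner knows an equilibrium strategy and sees the opponent's mixed strategy. Shepherd needs neither. It does need its own rewards and the transition function.

**Efficiency.** The search through hypotheses can take extremely long, and Theorem 1 gives no bound on the implied constant. An efficient general method is not to be expected, since computing approximate equilibria of matrix games to inverse-polynomial accuracy is PPAD-complete [23].

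**Self-play.** Shepherd is not itself a no-regret learner, so Theorem 1 does not cover play between two copies. If policies are observed, a prologue adds this guarantee. Each copy encodes its rewards in the probabilities of its first policies. It then plays a prearranged equilibrium of the announced game for as long as the other player does, and starts Table 2 otherwise. If the prologue never ends, the learner is best-responding, and Lemma 3 gives Property 2. A finite prologue does not affect our proofs.

**Several opponents.** One learner cannot control several opponents in general. Two of them could alternate, over ever longer periods, between strict equilibria of a coordination game that the learner barely affects.

## 5 Limits

All three results in this section concern matrix games. They hold even if the learner knows $R_2$.

### 5.1 The Rate

**Theorem 2** *In matching pennies, for every regret bound $\omega$ there is an opponent that has low regret against every learner and forces*

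$$\limsup_{t\to\infty}\frac{|x_t-x^*|+|\bar y_t-y^*|}{\sqrt{w(t)}}>0.$$

**Proof.** Let $p_t=2x_t(\text{Heads})-1$ and $q_t=2\bar y_t(\text{Heads})-1$. For large $k$, put $T_k=4^k$ and $\epsilon_k=\sqrt{w(T_k)}$. Consider the $\lceil\epsilon_kT_k\rceil$ rounds following $T_k$. Whenever $|p_t|\le\epsilon_k$ in this window, the opponent plays a fixed action that it had used most often by time $T_k$. In every other round it plays a best response.

In the $k$th window the opponent loses at most $2\epsilon_k\lceil\epsilon_kT_k\rceil\le4\omega(T_k)$ relative to best responses. Since $\omega(T_{k+1})\ge2\omega(T_k)$, its regret is $O(\omega(T))$.

In each window, either $|p_t|>\epsilon_k$ at some time, or $|q_t|\ge\epsilon_k/2$ at the end. The theorem follows because $w$ is nonincreasing. □

### 5.2 Rational Opponents

Bowling and Veloso mention the class of all rational players as one against which convergence might be required. That class is too large. Here we use rationality in its weakest sense: when the other player's policy converges, one's own policy approaches the set of best responses to the limit.

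**Theorem 3** *Suppose that no strategy of the learner is a best response to every column. For every rational learner there is a rational opponent against which $x_t$ fails to converge with probability at least $1/2$.*

**Proof.** The opponent goes through the columns cyclically, one per phase. Phase $k$ ends after the first of its rounds in which $x_t$ is within $1/k$ of a best response to the current column. The given learner is rational, so each phase ends almost surely. Choose a deadline for phase $k$ that is missed with probability at most $2^{-k-1}$. Now modify the opponent so that, once a deadline is missed, it best-responds to $x_t$ forever.

If no deadline is missed, then $x_t$ has no limit, because a limit would be a best response to every column. Against the given learner this happens with probability at least $1/2$.

Against any learner at all, convergence of $x_t$ implies that a deadline was missed. The opponent is therefore rational. □

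### 5.3 The Learner's Own Regret

Bowling and Veloso also ask whether their learners can be exploited, and they connect this question with regret. For any learner with Property 2, exploitation is unavoidable. The proof lures the learner with occasional large payoffs, an idea related to [17, 24].

**Theorem 4** *There is a generic matrix game and an opponent with the following property. On every run in which the learner's external regret is at most $o(T)$, the opponent's regret is bounded above and $x_t$ does not converge. Hence no no-regret learner has Property 2 in all generic games.*

**Proof.** Take rows $1,2$ and columns $1,2,1',2'$, with $H=2000$ and

$$R_1=\begin{bmatrix}0&1&H&0\\1&0&0&H\end{bmatrix},\qquad R_2=\begin{bmatrix}1&0&-1&-1\\0&1&-1&-1\end{bmatrix}.$$

This is matching pennies with two strictly dominated columns, which we call *bribes*. Its unique equilibrium is regular, and each pure strategy has a unique best response.

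Stage $k$ consists of the rounds $4^{k-1}<t\le4^k$. It favors a row $i_k$, which alternates with $k$. The opponent plays column $i_k$ if $x_t(i_k)\ge2/3$, and the bribe $i_k'$ otherwise. In round one it plays column 1. Let $m_k$ be the number of bribes in stage $k$.

Consider the learner's regret for row $i_k$ at time $4^k$. A bribe favoring that row contributes at least $H/3$. A bribe favoring the other row contributes at least $-2H/3$. Any other round contributes at least $-1$. Thus

$$\frac H3m_k-\frac{2H}3(m_{k-1}+m_{k-3}+\cdots)-4^k\le o(4^k).$$

Put $\beta=\limsup m_k/4^k$. Since $4^{-1}+4^{-3}+\cdots=4/15$, we get $\beta/3\le8\beta/45+1/H$, and so $\beta\le45/(7H)$. For large $k$, the first $k$ stages therefore contain at most $9\cdot4^k/H$ bribes.

Now consider the opponent's regret for a column $j\in\{1,2\}$ at any time in stage $k$. A bribe contributes at most $2$. Any other round after the first contributes at most zero, and at most $-1/3$ if its stage does not favor $j$. One of stages $k-1$ and $k-2$ does not favor $j$, and it has at least $3\cdot4^k/64$ rounds. So for large $k$ the regret is at most

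$$1+\Big(\frac{21}H-\frac1{64}\Big)4^k<0.$$

The regret for a bribe column is never positive. Hence $\mathrm{Reg}_T$ is bounded above.

Every late stage contains a round without a bribe. So $x_t(1)\ge2/3$ and $x_t(1)\le1/3$ each occur infinitely often. □

## 6 Conclusion

Convergence to Nash equilibrium does not require two players to agree on how to learn. In almost every two-player stochastic game, one rational learner can bring it about against any opponent whose regret obeys a prescribed sublinear bound. A variable learning rate removes the need to know the opponent's rewards, and the resulting rate is optimal. The guarantee cannot extend to all rational opponents, and it is incompatible with the learner having no regret of its own.

Two questions remain. The first is whether a single learner can handle all opponents with sublinear regret, with no bound fixed in advance. The second is to find classes of general-sum games in which the search through hypotheses can be replaced by an efficient procedure.
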